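\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\gap}{gap}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Global convergence of continuous-time q-learning\\ with compactly supported Tsallis policies}
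\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under Tsallis entropy, the policies used in continuous-time q-learning can vanish on most of the action set. This paper studies when the optimal policy of a jump-diffusion can still be learned on-policy. The martingale conditions alone do not suffice. We prove an inequality that bounds the loss of a Tsallis policy by the error of its q-function on its own support. For a finite-dimensional space of action features, it holds exactly when no nonconstant element is constant on the support of a policy. For arbitrary Lipschitz features, it holds when the optimal q-function is concave in the action. For polynomial features, it needs no bound on the learned parameters, which is false under Shannon entropy. We deduce the global convergence of q-learning by martingale orthogonality for linear and kernel parameterizations, either with time-weighted test functions or, with one parameter block per time step, for the unmodified algorithm. No ellipticity or state coverage is required when the control acts on a finite-activity part of the jumps and on the drift in the directions of the noise. With finitely many action features and entropy index at most two, the weighted algorithm has average loss $O(N^{-1/2})$ after $N$ episodes, up to the approximation error and uniformly in the time step. An application to liquidation in dark pools is given.

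\medskip
\noindent\textbf{Keywords}: Continuous-time q-learning, Tsallis entropy, compact support, jump-diffusion processes, stochastic approximation, global convergence
\end{abstract}

\section{Introduction}

Continuous-time reinforcement learning (RL) aims to solve stochastic control problems from observed trajectories, without estimating the model. \citet{WZZ} described exploration by entropy-regularized relaxed controls. \citet{JZ22,JZ23} characterized the value function and the q-function by martingale conditions, and turned these conditions into stochastic approximation algorithms. \citet{GLZ} extended the theory to jump-diffusions. All these works use Shannon entropy, so every action has positive density.

In many applications, extreme actions should not be tried at all. Tsallis entropy of index $p>1$ produces sparse policies in discrete time \citep{LCO}. \citet{BHYZ} introduced it in continuous-time q-learning for jump-diffusions, where it produces policies with compact support. They proposed an on-policy algorithm based on martingale orthogonality and tested it numerically. Their work leaves a basic question open. Does the algorithm find the optimal policy, although it never observes an action outside the current support?

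Even under Shannon entropy, the convergence theory is incomplete. \citet{HJZ} obtain sublinear regret for a policy gradient method in a class of linear-quadratic problems. \citet{TZ} bound the error of a q-learning scheme under drift control, given additional assumptions on the function approximation and on the dynamics of the stochastic approximation. The closest result to ours is due to \citet{Mou}. He proves positive definiteness properties of the Bellman operator for uniformly elliptic diffusions with controlled drift, and derives oracle inequalities for a fitted algorithm whose data come from a fixed behavior policy. Another off-policy method is analyzed by \citet{YZYZ}. In discrete time, Q-learning with linear features can diverge \citep{Baird}. Compact support adds a further obstacle. The identification arguments in \citet[Section 3]{BHYZ} and \citet{ZLXZ} use that the sampling policy charges every open set of actions, and Tsallis policies need not do so.

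The present paper answers the question for parameterizations that are linear in a finite-dimensional or Hilbert space parameter. We first show that the on-policy martingale conditions can have non-optimal solutions, at which the algorithm remains forever (Proposition~\ref{prop:fail}). We then prove a \emph{gap inequality} (Theorem~\ref{thm:gap}). It bounds the loss of a Tsallis policy, which depends on all actions, by a variance that depends only on the sampled ones. For finite-dimensional action features we find the exact condition for its validity. We also prove it for arbitrary Lipschitz features when the target is concave. For polynomial features and $p>1$ it holds on the whole parameter space, and this property fails for $p=1$.

We next use this inequality to prove that the mean update of q-learning is globally dissipative. This gives convergence from every initial value when the test functions carry an exponential time weight (Theorem~\ref{thm:main}). If each time step has its own parameters, the weight is needed only in the proof. Algorithm~1 of \citet{BHYZ} is then covered as it stands, with no projection, for polynomial action features (Theorem~\ref{thm:local}). When the control acts on a finite-activity part of the jumps and on the drift in the directions of the noise, we need no ellipticity, no state coverage and no Bellman completeness. Other forms of control, including volatility control, are allowed under an excitation condition. To our knowledge, these convergence results are new also under Shannon entropy.

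Several ingredients have well-known antecedents. The energy identity for temporal differences underlies \citet{TVR}, \citet{LO} and \citet{Mou}. The exponential weight is the usual device in estimates for backward equations \citep{EPQ}. Dimension-free bounds for temporal difference prediction go back to \citet{SW}. Gradient domination inequalities for softmax policies appear in \citet{Mei}, where the constants degenerate as action probabilities tend to zero.

Section~\ref{sec:form} describes the model and the algorithm. Section~\ref{sec:id} treats identification from the support, and Section~\ref{sec:conv} proves convergence. Section~\ref{sec:appl} applies the results to dark pool liquidation and to models with no exact parameterization, and gives two examples on sharpness. Section~\ref{sec:concl} concludes.

\medskip
\noindent\textbf{Notations.}\quad We write $|A|$ for the Lebesgue measure of a set, $a_+=\max\{a,0\}$ and $\osc h=\sup h-\inf h$. For a density $\pi$, the symbols $\pi(A)$, $\Var_\pi$ and $\Cov_\pi$ refer to the measure $\pi(u)du$. The space $C_b^{1,2}$ consists of the functions of $(t,x)$ that are bounded and continuous together with one derivative in $t$ and two in $x$. Positive constants $c,C$ may change from line to line.

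\section{Problem Formulation}\label{sec:form}

\subsection{Sampled dynamics and Tsallis policies}

Fix $T>0$ and an action set $U\subset\R^d$. Except in Section~\ref{sec:dark}, $U$ is compact and convex with nonempty interior. Let $W$ be a Brownian motion, and let $\mathcal N$ be an independent Poisson random measure with intensity $dt\,\nu(dz)\,dr$ on $\R_+\times\R^n\times\R_+$. The state starts from a fixed law on $\R^n$ and follows
\begin{equation}\label{eq:sde}
dX_t=b(t,X_t,u_t)dt+\sigma(t,X_t,u_t)dW_t+\int\varphi(t,X_{t-},u_t,z)\mathbf 1_{\{r\le\lambda(t,X_{t-},u_t,z)\}}\mathcal N(dt,dz,dr).
\end{equation}
Under a constant action $u$, its generator is
\[
L^uF=b\cdot F_x+\tfrac12\operatorname{tr}(\sigma\sigma^\top F_{xx})+\int\big(F(t,x+\varphi)-F(t,x)\big)\lambda\,\nu(dz).
\]
The running reward is $f(t,x,u)$ and the terminal reward is $g(x)$.

Fix a temperature $\gamma>0$ and an index $p\ge1$. Let $l_p(z)=(1-z^{p-1})/(p-1)$ for $p>1$ and $l_1(z)=-\ln z$. For a bounded measurable $h:U\to\R$, define
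\[
\Phi(h):=\sup_{\pi}\int_U\big(h+\gamma l_p(\pi)\big)\pi\,du,
\]
where $\pi$ ranges over the probability densities on $U$. The unique maximizer is $\pi_h\propto e^{h/\gamma}$ if $p=1$. If $p>1$, it is
\[
\pi_h=\Big(\frac{p-1}{p\gamma}\,(h+\psi)\Big)_+^{1/(p-1)},
\]
where the constant $\psi=\psi(h)$ normalizes the density \citep[Section 2.3]{BHYZ}. The maps $\Phi$ and $-\psi$ are monotone and commute with the addition of constants. Hence they are $1$-Lipschitz in the supremum norm, and $h\mapsto\pi_h$ is continuous. The derivative of $\Phi$ at $h$ is $\pi_h$.

As in \citet{BHYZ}, let $V$ be a classical solution of the exploratory HJB equation, which we write as
\begin{equation}\label{eq:hjb}
\Phi(q^*(t,x,\cdot))=0,\qquad q^*:=(\partial_t+L^u)V+f,\qquad V(T,\cdot)=g.
\end{equation}
Then $q^*$ is the optimal q-function, and the value to be attained is $V_0:=\Ex[V(0,X_0)]$.

Policies are executed on the grid $t_k=k\Delta$, where $\Delta=T/K\le1$. Write $X_k=X_{t_k}$, and let $\F_k$ be the history up to $t_k$ before the new action is drawn. Given $\F_k$, the action $u_k$ has density $\pi_k=\pi(\cdot|t_k,X_k)$, and it is held until $t_{k+1}$. With $f_k=f(t_k,X_k,u_k)$, the executed policy earns
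\[
J^\Delta(\pi):=\Ex\Big[\sum_{k=0}^{K-1}\big(f_k+\gamma l_p(\pi_k(u_k))\big)\Delta+g(X_T)\Big].
\]

\subsection{The q-learning algorithm}

Let $\Theta$ and $\Psi$ be separable Hilbert spaces, possibly of finite dimension. Take measurable features $\xi(t,x)\in\Theta$ and $\chi(t,x,u)\in\Psi$ with $\xi(T,\cdot)=0$. For $\mu=(\theta,\zeta)\in\Theta\times\Psi$, set
\[
J^\theta=g+\langle\theta,\xi\rangle,\qquad h^\zeta=\langle\zeta,\chi\rangle,\qquad q^\zeta=h^\zeta-\Phi(h^\zeta(t,x,\cdot)),\qquad \pi^\zeta(\cdot|t,x)=\pi_{h^\zeta(t,x,\cdot)}.
\]
The terminal condition and the consistency condition $\int(q^\zeta+\gamma l_p(\pi^\zeta))\pi^\zeta du=0$ hold by construction. Moreover, $\partial_\theta J^\theta=\xi$ and $\partial_\zeta q^\zeta=\chi-\int\chi\,\pi^\zeta du$.

Fix $\beta\ge0$ and a closed convex set $\cK\subset\Psi$. From one episode under $\pi^\zeta$, compute
\begin{align*}
G_k&=J^\theta(t_{k+1},X_{k+1})-J^\theta(t_k,X_k)+\big(f_k-q^\zeta(t_k,X_k,u_k)\big)\Delta,\\
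Y^\theta&=\sum_{k=0}^{K-1}e^{\beta t_k}\,\partial_\theta J^\theta(t_k,X_k)\,G_k,\qquad
Y^\zeta=\sum_{k=0}^{K-1}e^{\beta t_k}\,\partial_\zeta q^\zeta(t_k,X_k,u_k)\,G_k.
\end{align*}
Episode $i$ is run with $\mu_i=(\theta_i,\zeta_i)$ and fresh noise. The update with learning rate $\alpha_i$ is
\begin{equation}\label{eq:alg}
\theta_{i+1}=\theta_i+\alpha_iY^\theta,\qquad \zeta_{i+1}=\operatorname{Proj}_{\cK}\big(\zeta_i+\alpha_iY^\zeta\big).
\end{equation}
For $\beta=0$ and $\cK=\Psi$, this is Algorithm~1 of \citet{BHYZ}. A positive $\beta$ is another choice of test functions in the same orthogonality conditions. We measure performance by
\[
\gap(\zeta):=|V_0-J^\Delta(\pi^\zeta)|.
\]

The parameterization need not be exact. Fix a \emph{benchmark} $\mu^\circ=(\theta^\circ,\zeta^\circ)\in\Theta\times\cK$, unknown to the learner. Let $J^\circ,h^\circ,q^\circ$ be its functions, and let $G_k^\circ$ be $G_k$ with $(J^\circ,q^\circ)$ in place of $(J^\theta,q^\zeta)$. Define $\rho_k$ by $\Ex[G_k^\circ|\F_k,u_k]=\rho_k\Delta$. The \emph{approximation error} is any $\varepsilon\ge0$ such that
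\begin{equation}\label{eq:eps}
|V_0-\Ex J^\circ(0,X_0)|\le\varepsilon,\qquad \Ex\sum_{k=0}^{K-1}\rho_k^2\Delta\le T\varepsilon^2\quad\text{under every }\pi^\zeta,\ \zeta\in\cK.
\end{equation}

We impose the following assumptions.
\begin{itemize}
\item[\bf(A$_1$)] The functions $b,\sigma,\lambda,f$ are bounded, $g\in C_b^2$, $|\varphi|\le C|z|$ and $\int(|z|\wedge1)\nu(dz)<\infty$. For each constant action and starting point, \eqref{eq:sde} has a weak solution whose law is unique and measurable in these data.
\item[\bf(A$_2$)] One of the following conditions holds.
\begin{itemize}
\item[(a)] We have $\sigma=\sigma(t,x)$ and $b=b_0(t,x)+\sigma(t,x)\eta(t,x,u)$ with $\eta$ bounded. The coefficients $\varphi$ and $\lambda$ depend on $u$ only for $z$ in a set $Z_0$ with $\nu(Z_0)<\infty$. The reference equation, which has drift $b_0$ and no jumps from $Z_0$, is unique in law from every starting point.
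\item[(b)] Each function $F=\langle\theta,\xi(t_k,\cdot)\rangle$ satisfies $\|F\|_{C_b^2}^2\le C\,\Ex[F(X_k)^2]$ under every $\pi^\zeta$, $\zeta\in\cK$.
\end{itemize}
\item[\bf(A$_3$)] The feature $\chi$ is bounded, and $\|\langle\theta,\xi\rangle\|_{C_b^{1,2}}\le C|\theta|$ for all $\theta\in\Theta$.
\end{itemize}

\begin{remark}\label{rem:eps}
In {\bf(A$_2$)}(a), the volatility may vanish, and the jumps from $Z_0$ may have arbitrary controlled sizes and intensities. Thus one policy may never reach the states visited by another. Condition (b) allows control of all coefficients. If $(J^\circ,q^\circ)=(V,q^*)$ and $(\partial_t+L^u)V$ is bounded in $C_b^{1,2}$ uniformly in $u$, then two applications of It\^o's formula give \eqref{eq:eps} with $\varepsilon=C\Delta$.
\end{remark}

\section{On-Policy Identification under Tsallis Entropy}\label{sec:id}

For two functions $h,h^\circ$ on $U$, define
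\[
B(h,h^\circ):=\Phi(h^\circ)-\int_U\big(h^\circ+\gamma l_p(\pi_h)\big)\pi_h\,du\ge0,\qquad v(h,h^\circ):=\Var_{\pi_h}(h-h^\circ).
\]
The first quantity is the loss from using $\pi_h$ when the true score is $h^\circ$. The second is the error that can be seen by sampling from $\pi_h$. The definition of $\Phi(h)$ gives
\begin{equation}\label{eq:split}
(h-\Phi(h))-(h^\circ-\Phi(h^\circ))=\Big(h-h^\circ-\int_U(h-h^\circ)\pi_h\,du\Big)+B(h,h^\circ).
\end{equation}

\begin{definition}
Let $p>1$, and let $H\subset C(U)$ be a finite-dimensional space containing the constants. We call $H$ \emph{identifying} if, for all $h,h'\in H$, the function $h'$ is constant on $U$ whenever it is constant on $\{\pi_h>0\}$.
\end{definition}

The set $\{\pi_h>0\}$ has nonempty interior, so spaces of real-analytic functions are identifying. The span of $1$, $u$ and $(u-\frac12)_+$ on $[0,1]$ is not, as one sees by taking $h=-Au$ with $A$ large.

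\begin{proposition}\label{prop:fail}
Suppose that $H$ is not identifying. Then there are $h,h^\circ\in H$ with $v(h,h^\circ)=0<B(h,h^\circ)$. Moreover, there is a model satisfying {\bf(A$_1$)}--{\bf(A$_3$)}, with $\Psi=H$ and $\varepsilon=0$, and a parameter $(\theta,\zeta)$ with $\gap(\zeta)>0$ such that:
\begin{itemize}
\item[\rm(i)] under $\pi^\zeta$, the process $J^\theta(t,X_t)+\int_0^t(f-q^\zeta)\,ds$ is a martingale for every grid;
\item[\rm(ii)] started at $(\theta,\zeta)$, the algorithm \eqref{eq:alg} never moves, for any $\beta$, any learning rates and any $\cK$ containing $\zeta$ and $\zeta^\circ$.
\end{itemize}
\end{proposition}

\begin{proof}
Choose $h,h'\in H$ with $h'=0$ on $\{\pi_h>0\}$ and $\max h'>0$. Let $h^\circ=h+Ah'$, so that $v(h,h^\circ)=0$. As $A\to\infty$, we have $\Phi(h^\circ)\to\infty$, while $\int h^\circ\pi_hdu$ does not change. Hence $B:=B(h,h^\circ)>0$ for large $A$.

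Let the state be constant, $g=0$ and $f=h^\circ-\Phi(h^\circ)$. Take $J^\theta=\theta(T-t)$ and $h^\zeta=\zeta\in H$. Then $V=0$, and the benchmark $(0,h^\circ)$ has $\varepsilon=0$. Now let $(\theta,\zeta)=(-B,h)$. By \eqref{eq:split}, $q^\zeta-f=B$ at every sampled action. Thus the process in (i) is constant and every $G_k$ vanishes, while $\gap(\zeta)=BT$.
\end{proof}

In particular, for $p>1$ the martingale characterization of optimality in \citet[Section 3]{BHYZ} needs an additional hypothesis when the data are on-policy. The next theorem provides such hypotheses in a quantitative form.

\begin{theorem}[Gap inequality]\label{thm:gap}
Fix $R>0$ and let $|h^\circ|\le R$. There is a constant $C_1$, independent of $h$ and $h^\circ$, such that
\begin{equation}\label{eq:gapineq}
B(h,h^\circ)\le C_1\min\big\{v(h,h^\circ)^{1/2},\,v(h,h^\circ)^\delta\big\}
\end{equation}
in each of the following cases, where $\delta_p:=\min\{1,\frac{p}{2(p-1)}\}$.
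\begin{itemize}
\item[\rm(i)] $p>1$, both functions belong to a fixed identifying space $H$, and $|h|\le R$. Here $\delta=\delta_p$.
\item[\rm(ii)] $p>1$, and both functions are polynomials of degree at most a fixed $\ell\ge1$, with no bound on $h$. Here $\delta=\delta_p$.
\item[\rm(iii)] $p>1$, both functions are $R$-Lipschitz, $|h|\le R$, and $h^\circ$ is concave. If $p\le2$, quasi-concavity of $h^\circ$ suffices. Here $\delta=1/2$.
\item[\rm(iv)] $p=1$ and $|h|\le R$. Here $\delta=1$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $\pi=\pi_h$, and omit the arguments of $B$ and $v$. In case (iv), let $D=h-h^\circ-\int(h-h^\circ)\pi\,du$, so that $|D|\le4R$. Then
\[
B=\gamma\ln\int e^{-D/\gamma}\pi\,du\le\gamma\int\big(e^{-D/\gamma}-1+D/\gamma\big)\pi\,du\le Cv.
\]
Since $v$ is bounded, \eqref{eq:gapineq} follows.

Now let $p>1$ and $s=1/(p-1)$. After multiplying $h$, $h^\circ$ and $\gamma$ by a common constant, we may assume $\gamma=(p-1)/p$. Put $y=h+\psi(h)$ and $F(t)=t_+^{s+1}/(s+1)$, so that $\pi=y_+^s=F'(y)$. Let $z$ be $h^\circ$ plus the constant for which $\int(y-z)\pi\,du=0$. Then $v=\int(y-z)^2\pi\,du$. We have $F(t)=\sup_{a\ge0}(ta-a^p/p)$, and the supremum is attained at $a=F'(t)$. Using this with $t=z$ to bound $\Phi(h^\circ)$, and with $t=y$ to evaluate $\int\pi^pdu$, we get
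\begin{equation}\label{eq:breg}
B\le\int_U\big(F(z)-F(y)-F'(y)(z-y)\big)du.
\end{equation}
By convexity, the integrand is at most $(F'(z)-F'(y))(z-y)$. Also, $|y-z|\le\osc(h-h^\circ)$ and
\begin{equation}\label{eq:miny}
\min y\le|U|^{-1/s}\le\max y.
\end{equation}
Therefore $y$, $z$, $B$ and $v$ are bounded by a constant when $|h|\le R$.

\smallskip
\emph{Case (i).} The map $(h,h')\mapsto\Var_{\pi_h}(h')$ is continuous and positive on the compact set of pairs in $H$ with $|h|\le R$, $\min h'=0$ and $\max h'=1$. Hence
\begin{equation}\label{eq:osc}
v\ge c\,\osc(h-h^\circ)^2.
\end{equation}
On bounded sets, $F'$ is H\"older continuous with exponent $s\wedge1$. Thus \eqref{eq:breg} gives $B\le C\osc(h-h^\circ)^{1+(s\wedge1)}\le Cv^{\delta_p}$. This suffices, because $\delta_p\ge1/2$ and $v$ is bounded.

\smallskip
\emph{Case (ii).} Adding a constant to $h$ changes neither $B$ nor $v$. By case (i), it is therefore enough to consider large $\osc h$. Let $m=\int y\pi\,du=\int\pi^pdu$.

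We first show that $m\to\infty$ as $\osc h\to\infty$. Since $\pi(y\le2m)\ge1/2$, the set $\{0<y\le2m\}$ has measure at least $(2m)^{-s}/2$. Suppose that $m$ stays bounded along a sequence with $\osc h\to\infty$. Along a subsequence, $y/\sup|y|$ converges uniformly to a nonzero polynomial $P$. Then $|\{|P|\le t\}|\ge c$ for every $t>0$, which is impossible.

We next show that, for large $m$,
\begin{equation}\label{eq:anti}
\Var_\pi(y)\ge cm^2.
\end{equation}
Let $S=\{|y-m|<m/4\}$ and $E=\{m/2<|y-m|<3m/4\}$. If $\pi(S)\le1/2$, then \eqref{eq:anti} is clear, so suppose that $\pi(S)>1/2$. By \eqref{eq:miny}, there is $u_0\in U$ with $y(u_0)\le m/4$. Restrict $y$ to a ray from $u_0$ inside $U$, parameterized by the distance $r$ to $u_0$. Let $I$ be a component of $\{|y-m|<3m/4\}$ on this ray that meets $S$. At the left endpoint of $I$, we have $|y-m|=3m/4$.

Markov's inequality states that a polynomial $P$ of degree at most $\ell$ satisfies $\sup_I|P'|\le2\ell^2|I|^{-1}\sup_I|P|$ \citep{BE}. Hence $|y'|\le3\ell^2m/(2|I|)$ on $I$. To reach $S$, the function $y$ must vary by $m/4$ within $E$. Therefore $|I\cap E|\ge\kappa|I|$, where $\kappa=1/(6\ell^2)$. If $I$ has endpoints $r_1<r_2$, then
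\[
d\int_{I\cap E}r^{d-1}dr\ge(r_1+\kappa(r_2-r_1))^d-r_1^d\ge\kappa^d(r_2^d-r_1^d).
\]
Summing over components and integrating over directions gives $|E|\ge\kappa^d|S|$. Since $y>m/4$ on $E$ and $y<5m/4$ on $S$, we obtain $\pi(E)\ge5^{-s}\kappa^d/2$. This proves \eqref{eq:anti}.

For large $m$, it follows that $\sqrt v\ge\Var_\pi(y)^{1/2}-R\ge cm\ge1$. On the other hand, $B\le\Phi(h^\circ)+R+m/p\le Cm$. Thus $B\le C\sqrt v\le Cv^{\delta_p}$.

\smallskip
\emph{Case (iii).} Let $A=\{z>4y_+\}$. This is the set of valuable actions that $\pi$ neglects. Outside $A$, the integrand in \eqref{eq:breg} is at most $4^s|y-z|\pi$. On $A$, it is at most $z^{s+1}$. Hence
\begin{equation}\label{eq:missed}
B\le4^s\sqrt v+\int_Az^{s+1}du.
\end{equation}
Put $y_0=(2|U|)^{-1/s}$. Since $B$ is bounded, we may assume $v\le y_0^2/16$. We have $\pi(y<y_0)\le1/2$. By Chebyshev's inequality, the set $S=\{y\ge y_0,\ |y-z|\le y_0/2\}$ then has $\pi(S)\ge1/4$, and so $|S|\ge c$. On $S$, we have $z\ge y_0/2$ and $y/z>1/2$. On $A$, we have $z>0$ and $y/z<1/4$.

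Let $E=\{z>0,\ 1/4<y/z<1/2\}$ and $\Gamma=z^{s+2}\mathbf 1_E$. On $E$ we have $(y-z)^2\pi\ge4^{-s-1}z^{s+2}$, so $\int\Gamma\,du\le4^{s+1}v$. Take $u\in A$ and $u'\in S$. By quasi-concavity, $z\ge\min\{z(u),z(u')\}\ge c\,z(u)$ on the segment joining them. Along this segment, $y/z$ passes from $1/4$ to $1/2$, and its derivative on $E$ is at most $C/z$ in absolute value. Consequently,
\[
z(u)^{s+3}\le C\int_0^1\Gamma((1-t)u+tu')\,dt.
\]
Integrate over $(u,u')\in A\times S$. Changing variables in $u$ for $t\le1/2$, and in $u'$ for $t>1/2$, we obtain
\[
|S|\int_Az^{s+3}du\le C\,2^d|U|\int_U\Gamma\,du\le Cv.
\]
Thus, for every $t>0$,
\begin{equation}\label{eq:layer}
\int_Az^{s+1}du\le t^{s+1}|\{0<z\le t\}|+Cv/t^2.
\end{equation}
If $p\le2$, then $s\ge1$, and the first term is at most $Ct^2$ for bounded $t$. The same bound holds for every $p>1$ if $z$ is concave. Indeed, let $M=\max z\ge y_0/2$. For $t<M$, the homothety of ratio $1-t/M$ about a maximizer maps $\{z>0\}$ into $\{z>t\}$. Hence $|\{0<z\le t\}|\le d|U|t/M$, and this is trivial for $t\ge M$. Now take $t=v^{1/4}$ in \eqref{eq:layer}, or let $t\downarrow0$ if $v=0$. Together with \eqref{eq:missed}, this gives $B\le C\sqrt v$.
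\end{proof}

\begin{remark}
Case (ii) fails under Shannon entropy. For $p=1$, $U=[0,1]$, $h^\circ=0$ and $h=-Au$, we have $v\to\gamma^2$ and $B\to\infty$ as $A\to\infty$. Case (ii) is the reason why no projection will be needed for $p>1$.
\end{remark}

\section{Convergence of the q-Learning Algorithms}\label{sec:conv}

Our last assumption connects the parameterization with Section~\ref{sec:id}.
\begin{itemize}
\item[\bf(A$_4$)] The pairs $(h^\zeta(t,x,\cdot),h^\circ(t,x,\cdot))$, for all $(t,x)$ and all $\zeta\in\cK$, fall under one fixed case of Theorem~\ref{thm:gap}. We denote its exponent by $\delta$.
\end{itemize}
In the polynomial case, $\cK=\Psi$ is allowed. In the concave case, only the benchmark has to be concave.

Along an episode run with $\mu=(\theta,\zeta)$, put
\[
w_k=\langle\theta-\theta^\circ,\xi(t_k,X_k)\rangle,\qquad d_k=\langle\zeta-\zeta^\circ,\partial_\zeta q^\zeta(t_k,X_k,u_k)\rangle.
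\]
Let $B_k$ and $v_k$ be the values of $B$ and $v$ at $(h^\zeta(t_k,X_k,\cdot),h^\circ(t_k,X_k,\cdot))$. The variables $w_k,B_k,v_k$ are $\F_k$-measurable. Moreover, $w_K=0$, $\Ex[d_k|\F_k]=0$ and $\Ex[d_k^2|\F_k]=v_k$. Sums over $k$ run from $0$ to $K-1$ unless indicated otherwise.

\subsection{Convergence with weighted test functions}

\begin{theorem}[Global convergence]\label{thm:main}
Let Assumptions {\bf(A$_1$)}--{\bf(A$_4$)} hold. There is $\beta_0>0$ such that the following statements hold for every $\beta\ge\beta_0$, every initial value $\mu_1\in\Theta\times\cK$ and all time steps $\Delta\le1/\beta$.
\begin{itemize}
\item[\rm(i)] If $\alpha_i=N^{-1/2}$ for $i\le N$, then
\begin{equation}\label{eq:rate}
\frac1N\sum_{i=1}^N\Ex[\gap(\zeta_i)]\le C\Big(\frac{1+|\mu_1|^2+|\mu^\circ|^2}{\sqrt N}+\varepsilon^2\Big)^{\delta}+C\varepsilon.
\end{equation}
\item[\rm(ii)] Let episode $i$ use its own time step, with approximation error $\varepsilon_i$. Suppose that $\sum\alpha_i=\infty$, $\sum\alpha_i^2<\infty$ and $\sum\alpha_i\varepsilon_i^2<\infty$. Then, almost surely, $(\mu_i)$ is bounded and $\sum_i\alpha_i\gap(\zeta_i)^2<\infty$.
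\item[\rm(iii)] In {\rm(ii)}, suppose also that, on each bounded subset of $\Theta\times\cK$ and uniformly over the time steps used,
\begin{equation}\label{eq:excite}
\Ex\sum_k(w_k^2+v_k)\Delta\ge c\,|\mu-\mu^\circ|^2.
\end{equation}
Then $\mu_i\to\mu^\circ$ almost surely. If one $c$ works on all of $\Theta\times\cK$, $\varepsilon_i^2=O(1/i)$, and $\alpha_i=A/i$ with $A$ large enough, then $\Ex|\mu_i-\mu^\circ|^2=O(1/i)$.
\end{itemize}
The constant $\beta_0$ depends only on $p,\gamma,U$ and the bounds in the assumptions, including $H$ or $\ell$. The constant $C$ depends in addition on $T$ and $\beta$. Neither depends otherwise on $N$, $\Delta$, $\mu^\circ$ or the dimensions of $\Theta$ and $\Psi$.
\end{theorem}

By Proposition~\ref{prop:fail} and Theorem~\ref{thm:main}, a finite-dimensional space of action features gives global convergence in all exactly parameterized models satisfying {\bf(A$_1$)}--{\bf(A$_3$)}, with bounded $\cK$ and large $\beta$, if and only if it is identifying. For such spaces, \eqref{eq:osc} reduces \eqref{eq:excite} to the nondegeneracy of the Gram matrices of the features. This condition is needed only to recover the parameters themselves.

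The proof rests on two lemmas. The first collects everything that we use about the model.

\begin{lemma}\label{lem:three}
Under Assumptions {\bf(A$_1$)}--{\bf(A$_4$)}, there are constants $C_0\ge1$, $C_1$ and $C_2$ such that, for all $\mu\in\Theta\times\cK$ and all $k$,
\begin{gather}
\Ex\Big[\Var\big(\Ex[w_{k+1}|\F_k,u_k]\,\big|\,\F_k\big)\Big]\le C_0\Delta\,\big(\Ex(w_{k+1}-w_k)^2+\Delta\,\Ex w_k^2\big),\label{eq:c1}\\
\Ex B_k^2\le C_1^2\,\Ex v_k,\qquad \Ex B_k\le C_1(\Ex v_k)^\delta,\label{eq:c2}\\
\Ex\big[|Y^\theta|^2+|Y^\zeta|^2\big]\le C_2e^{2\beta T}(1+|\mu|^2).\label{eq:c3}
\end{gather}
For \eqref{eq:c1} and \eqref{eq:c2}, boundedness of the features can replace {\bf(A$_3$)}.
\end{lemma}

\begin{proof}
Assume {\bf(A$_2$)}(a), and condition on $(\F_k,u_k)$. Let $\Lambda=\nu(Z_0)\sup\lambda$. Let $\tau$ be the first time after $t_k$ at which $\mathcal N$ has an atom in $Z_0\times[0,\sup\lambda]$. Define
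\[
D=\mathbf 1_{\{\tau>t_{k+1}\}}\exp\Big(\Lambda\Delta-\int_{t_k}^{t_{k+1}}\eta\cdot dW_t-\frac12\int_{t_k}^{t_{k+1}}|\eta|^2dt\Big).
\]
This stochastic exponential has mean one and second moment at most $\exp((\Lambda+\sup|\eta|^2)\Delta)$. By Girsanov's theorem \citep[Section III.3]{JS}, the change of measure with density $D$ removes the drift $\sigma\eta$ and the jumps from $Z_0$. Under the new measure, $X$ solves the reference equation. Hence $m_k:=\Ex[Dw_{k+1}|\F_k,u_k]$ does not depend on $u_k$. The Cauchy--Schwarz inequality yields
\begin{align*}
\big|\Ex[w_{k+1}|\F_k,u_k]-m_k\big|^2&=\big|\Ex[(1-D)(w_{k+1}-w_k)|\F_k,u_k]\big|^2\\
&\le C\Delta\,\Ex[(w_{k+1}-w_k)^2|\F_k,u_k].
\end{align*}
Taking expectations gives \eqref{eq:c1}.

Under {\bf(A$_2$)}(b), let $F=\langle\theta-\theta^\circ,\xi(t_{k+1},\cdot)\rangle$. It\^o's formula gives $|\Ex[w_{k+1}|\F_k,u_k]-F(X_k)|\le C\Delta\|F\|_{C_b^2}$. The left side of \eqref{eq:c1} is therefore at most $C\Delta^2\Ex w_{k+1}^2$, which again implies \eqref{eq:c1}.

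The bounds \eqref{eq:c2} follow from Theorem~\ref{thm:gap} and Jensen's inequality. Finally, $|q^\zeta|\le C(1+|\zeta|)$. By It\^o's formula and {\bf(A$_3$)},
\[
|\Ex[G_k|\F_k,u_k]|\le C\Delta(1+|\mu|),\qquad \Var(G_k|\F_k,u_k)\le C\Delta(1+|\mu|^2).
\]
The centered parts of the $G_k$ are martingale differences, and the test functions are bounded by $Ce^{\beta T}$. This proves \eqref{eq:c3}.
\end{proof}

With $\omega_k=e^{\beta t_k}$, introduce
\[
\cW=\Ex\sum_k\omega_kw_k^2\Delta,\quad \cQ=\Ex\sum_k\omega_k(w_{k+1}-w_k)^2,\quad \cV=\Ex\sum_k\omega_kv_k\Delta,\quad \cR=\Ex\sum_k\omega_k\rho_k^2\Delta.
\]
By \eqref{eq:eps}, $\cR\le e^{\beta T}T\varepsilon^2$.

\begin{lemma}[Dissipativity]\label{lem:diss}
Suppose that \eqref{eq:c1} and \eqref{eq:c2} hold. Let $a=4C_0$ and $\beta_0=4+16C_0C_1^2$. If $\beta\ge\beta_0$ and $\beta\Delta\le1$, then
\begin{equation}\label{eq:diss}
\Ex\sum_k\omega_k(aw_k+d_k)G_k\le-\tfrac14(\cW+\cQ+\cV)+3C_0\cR.
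\end{equation}
Moreover,
\begin{equation}\label{eq:gapV}
\gap(\zeta)\le C\min\{\cV^{1/2},\cV^\delta\}+(1+T)\varepsilon.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:split},
\begin{equation}\label{eq:G}
G_k=G_k^\circ+(w_{k+1}-w_k)-(d_k+B_k)\Delta.
\end{equation}
We use the identity $2w_k(w_{k+1}-w_k)=w_{k+1}^2-w_k^2-(w_{k+1}-w_k)^2$. Since $w_K=0$ and $1-e^{-\beta\Delta}\ge\beta\Delta/2$, summation by parts gives
\[
\sum_k\omega_k(w_{k+1}^2-w_k^2)=-\omega_0w_0^2-\sum_{k=1}^{K-1}(\omega_k-\omega_{k-1})w_k^2\le-\frac\beta2\sum_k\omega_kw_k^2\Delta.
\]
As $\Ex[w_kd_k]=0$, it follows from \eqref{eq:G} and \eqref{eq:c2} that
\begin{equation}\label{eq:critic}
\Ex\sum_k\omega_kw_kG_k\le-\frac\beta4\cW-\frac12\cQ+\sqrt{\cW\cR}+C_1\sqrt{\cW\cV}.
\end{equation}
Next, $\Ex[d_kw_k]=\Ex[d_kB_k]=0$. Since $d_k$ is conditionally centered, \eqref{eq:c1} gives
\[
\Ex[d_kw_{k+1}]\le\big(C_0\Delta\,\Ex v_k\big)^{1/2}\big(\Ex(w_{k+1}-w_k)^2+\Delta\,\Ex w_k^2\big)^{1/2}.
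\]
Therefore
\begin{equation}\label{eq:actor}
\Ex\sum_k\omega_kd_kG_k\le-\cV+\sqrt{C_0\cV(\cQ+\cW)}+\sqrt{\cV\cR}\le-\frac12\cV+C_0(\cQ+\cW)+\cR.
\end{equation}
Add $a$ times \eqref{eq:critic} to \eqref{eq:actor}. Use $aC_1\sqrt{\cW\cV}\le\cV/4+a^2C_1^2\cW$ and $2\sqrt{\cW\cR}\le\cW+\cR$. The sum is then at most
\[
-C_0\cQ-\frac14\cV-a\Big(\frac\beta4-\frac34-aC_1^2\Big)\cW+(1+2C_0)\cR.
\]
The factor in large parentheses is at least $1/4$, and $C_0\ge1$. This proves \eqref{eq:diss}.

To prove \eqref{eq:gapV}, sum the $G_k^\circ$ and use $\int(q^\circ+\gamma l_p(\pi_k))\pi_k\,du=-B_k$. We obtain
\begin{equation}\label{eq:perf}
J^\Delta(\pi^\zeta)=\Ex J^\circ(0,X_0)+\Ex\sum_k(\rho_k-B_k)\Delta.
\end{equation}
Now apply \eqref{eq:eps}, \eqref{eq:c2} and Jensen's inequality, noting that $\omega_k\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The argument uses the model only through \eqref{eq:c1}--\eqref{eq:c3}. Let $\cL_i=a|\theta_i-\theta^\circ|^2+|\zeta_i-\zeta^\circ|^2$. The left side of \eqref{eq:diss} equals $\Ex[a\langle\theta-\theta^\circ,Y^\theta\rangle+\langle\zeta-\zeta^\circ,Y^\zeta\rangle]$. Projection onto $\cK$ does not increase the distance to $\zeta^\circ$. Expanding the squares and using \eqref{eq:c3}, we get
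\begin{equation}\label{eq:rec}
\Ex_i[\cL_{i+1}]\le(1+C\alpha_i^2)\cL_i-\frac{\alpha_i}2(\cW_i+\cV_i)+C\alpha_i\varepsilon_i^2+C\alpha_i^2(1+|\mu^\circ|^2).
\end{equation}
Here $\Ex_i$ conditions on the first $i-1$ episodes, and $\cW_i,\cV_i$ are evaluated at $\mu_i$.

(i) We have $(1+C/N)^N\le e^C$. Divide \eqref{eq:rec} by $(1+C/N)^i$, take expectations and sum over $i\le N$. This gives
\[
\frac1N\sum_{i=1}^N\Ex\cV_i\le C\Big(\frac{1+|\mu_1|^2+|\mu^\circ|^2}{\sqrt N}+\varepsilon^2\Big).
\]
Then \eqref{eq:rate} follows from \eqref{eq:gapV} and Jensen's inequality.

(ii) We use the theorem of \citet{RS}. It states that if nonnegative adapted sequences satisfy $\Ex_i[Z_{i+1}]\le(1+a_i)Z_i-b_i+c_i$ and $\sum(a_i+c_i)<\infty$, then $Z_i$ converges and $\sum b_i<\infty$ almost surely. By \eqref{eq:rec}, $\cL_i$ converges and $\sum\alpha_i(\cW_i+\cV_i)<\infty$ almost surely. The claim follows from \eqref{eq:gapV}.

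(iii) Since $\sum\alpha_i=\infty$, we have $\liminf(\cW_i+\cV_i)=0$. By \eqref{eq:excite}, the limit of $\cL_i$ is therefore zero. Under the additional hypotheses, \eqref{eq:rec} gives $\Ex\cL_{i+1}\le(1-2/i)\Ex\cL_i+C/i^2$ for large $i$. Induction yields $\Ex\cL_i=O(1/i)$.
\end{proof}

\subsection{Convergence with the conventional test functions}

We now give each time step its own parameters. For bounded Hilbert-valued features $\xi_0(x)$ and $\chi_0(x,u)$, let
\begin{equation}\label{eq:blocks}
J^\theta(t_k,x)=g(x)+\langle\theta^{(k)},\xi_0(x)\rangle,\qquad h^\zeta(t_k,x,u)=\langle\zeta^{(k)},\chi_0(x,u)\rangle,\qquad 0\le k<K,
\end{equation}
and $J^\theta(T,\cdot)=g$. The set $\cK$ is a product of closed convex sets, one for each block. Put $M=\sup_{\zeta\in\cK}\Ex\sum_k(G_k^\circ)^2$, where the expectation is under $\pi^\zeta$.

\begin{theorem}\label{thm:local}
Let Assumptions {\bf(A$_1$)}, {\bf(A$_2$)} and {\bf(A$_4$)} hold for \eqref{eq:blocks}. Run \eqref{eq:alg} with $\beta=0$ and a constant learning rate $\alpha$. There are positive constants $\alpha_0,\Delta_0,C$, independent of $N$, $K$ and $\mu_1$, such that for $\alpha\le\alpha_0$ and $\Delta\le\Delta_0$,
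\[
\frac1N\sum_{i=1}^N\Ex[\gap(\zeta_i)]\le C\Big(\frac{|\mu_1-\mu^\circ|^2}{\alpha N}+\alpha M+\varepsilon^2\Big)^\delta+C\varepsilon.
\]
In particular, for $p>1$ and features that are polynomials of bounded degree in $u$, the bound holds for Algorithm~1 of \citet{BHYZ}, without weights or projection.
\end{theorem}

\begin{proof}
Let $\omega_k=e^{\beta_0t_k}$ and $\Delta_0=1/\beta_0$. We place the weights in the Lyapunov function
\[
\cL=\sum_k\omega_k\big(a|\theta^{(k)}-\theta^{\circ(k)}|^2+|\zeta^{(k)}-\zeta^{\circ(k)}|^2\big).
\]
Block $k$ is updated by $\alpha G_k$ times its own bounded test function, and the projection acts block by block. Hence the mean change of $\cL$ in one episode is at most
\[
2\alpha\,\Ex\sum_k\omega_k(aw_k+d_k)G_k+C\alpha^2\,\Ex\sum_k\omega_kG_k^2.
\]
Lemma~\ref{lem:diss} bounds the first sum. By \eqref{eq:G} and \eqref{eq:c2}, the second sum has mean at most $C(M+\cQ+\cV)$. For small $\alpha_0$, we obtain
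\[
\Ex_i[\cL_{i+1}]\le\cL_i-\frac\alpha4\cV_i+C\alpha\varepsilon^2+C\alpha^2M.
\]
Sum over $i$ and apply \eqref{eq:gapV} and Jensen's inequality.
\end{proof}

\begin{remark}
Suppose that $J^\circ$ is bounded in $C_b^{1,2}$ and that the blocks of $\mu_1-\mu^\circ$ are bounded. Then $M=O(1)$ and $|\mu_1-\mu^\circ|^2=O(K)$. For $N\ge K$ and $\varepsilon\le1$, the choice $\alpha=\alpha_0\sqrt{K/N}$ gives an average gap of order $(K/N)^{\delta/2}+\varepsilon$. Thus the number of episodes required grows only linearly with the number of time steps.
\end{remark}

\section{Applications and Examples}\label{sec:appl}

\subsection{Liquidation with a dark pool}\label{sec:dark}

Consider the penalized liquidation problem on which \citet[Section 5.1]{BHYZ} test their algorithm. Here $p>1$, $U=\R^2$, and
\[
dX_t=-u^1_t\,dt-u^2_t\,d\Pi_t,\quad X_0=x_0\ne0,\qquad f=-\kappa(u^1)^2-c_0x^2,\quad g=-\ell x^2,
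\]
where $\Pi$ is a Poisson process of rate $\lambda$ and $\kappa,c_0,\ell,\lambda>0$. There is no Brownian noise, and the actions and features are unbounded.

The definitions of $\Phi$ and $\pi_h$ extend to strictly concave quadratic functions. By scaling,
\[
\Phi_0(a):=\Phi\big(-a_1(u^1)^2-a_2(u^2)^2\big)=\frac\gamma{p-1}-c_{p,\gamma}(a_1a_2)^{\frac{p-1}{2p}},\qquad a\in(0,\infty)^2.
\]
Equation \eqref{eq:hjb} is solved by $V=-A(t)x^2+\int_t^T\Phi_0(\kappa,\lambda A(r))dr$. Here $A$ is the positive solution of $A'=A^2/\kappa+\lambda A-c_0$ with $A(T)=\ell$. The learner does not need this formula. Take
\[
J^\theta=g(x)+P(t)x^2+D(t),\qquad h^\zeta=\sum_{j=1}^2\big(-a_j(t)(u^j)^2+2b_j(t)\,x\,u^j\big).
\]
The components of $\theta=(P,D)$ and $\zeta=(a_1,a_2,b_1,b_2)$ range over the Sobolev space $H^2(0,T)$, with $P(T)=D(T)=0$. The pair $(V,q^*)$ is a benchmark, with $a^\circ=(\kappa,\lambda A)$ and $b^\circ=(A,\lambda A)$. Let $\cK=\{1/R\le a_j\le R,\ |b_j|\le R\}$, where $R$ is so large that $\zeta^\circ\in\cK$.

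\begin{proposition}
In this model, for all large $\beta$ and every initial value in $\Theta\times\cK$, the algorithm \eqref{eq:alg} with $\alpha_i=N^{-1/2}$ and $\Delta\le1/\beta$ satisfies
\[
\frac1N\sum_{i=1}^N\Ex[\gap(\zeta_i)]\le C\big(N^{-1/2}+\Delta\big),
\]
where $C$ does not depend on $N$ or $\Delta$.
\end{proposition}

\begin{proof}
It suffices to verify \eqref{eq:c1}--\eqref{eq:c3} with $\delta=1$, and \eqref{eq:eps} with $\varepsilon=C\Delta$.

Under $\pi^\zeta$, we have $u^j=m_jx+Z_j$, where $m_j=b_j/a_j$. The vector $Z$ is centered and has a density on an ellipse that depends only on $a(t)$. By compactness, $Z$ is bounded, and the covariance matrix of $(Z_1,Z_2,Z_1^2,Z_1Z_2,Z_2^2)$ is bounded below, uniformly on $\cK$. Since $|u_k|\le C(1+|X_k|)$, the discrete Gronwall inequality bounds every moment of $X_k$ uniformly in $k$, $\Delta$ and $\zeta$. Conditionally on no jump, $X_k$ has mean $x_0\prod_{l<k}(1-m_1(t_l)\Delta)$. Hence $\Ex X_k^2\ge c$ when $\Delta\le1/(2R^2)$, which holds for large $\beta$.

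Up to a term independent of $Z$,
\[
h^\zeta-h^\circ=\sum_j\big((a_j^\circ-a_j)Z_j^2+2a_j^\circ(m_j-m_j^\circ)xZ_j\big).
\]
Since $\partial_j\Phi_0(a)=-\Ex Z_j^2$, we also have
\[
B=\sum_ja_j^\circ(m_j-m_j^\circ)^2x^2+\Phi_0(a^\circ)-\Phi_0(a)-\nabla\Phi_0(a)\cdot(a^\circ-a).
\]
Let $e_k=|a-a^\circ|^2+|m-m^\circ|^2$, evaluated at $t_k$. This quantity is bounded. The two identities give $\Ex v_k\ge ce_k$ and $B_k\le Ce_k(1+X_k^2)$, and \eqref{eq:c2} follows.

Let $r_k=P(t_{k+1})-P^\circ(t_{k+1})$. Since $|\Ex[X_{k+1}^2|\F_k,u_k]-X_k^2|\le C\Delta(1+X_k^2)$, the left side of \eqref{eq:c1} is at most $Cr_k^2\Delta^2$. With probability at least $c\Delta$, there is exactly one jump in the step. On this event, $X_{k+1}^2$ is a quadratic polynomial in $Z$ in which $Z_2^2$ has coefficient one. Therefore $\Ex(w_{k+1}-w_k)^2\ge c\,r_k^2\Delta$, and \eqref{eq:c1} follows.

The proof of \eqref{eq:c3} in Lemma~\ref{lem:three} applies with additional polynomial factors in $X_k$, whose moments are bounded. Finally, two applications of It\^o's formula give $|\rho_k|\le C\Delta(1+X_k^2)$, so $\varepsilon=C\Delta$.
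\end{proof}

\subsection{Models without an exact parameterization}

Because the constants in \eqref{eq:rate} do not depend on the dimension, we can use features that approximate all smooth functions. Let $\mathbb H=H^m((0,T)\times\R^n)$ with an integer $m>2+(n+1)/2$. Let $\Theta=\{F\in\mathbb H:F(T,\cdot)=0\}$ and $J^\theta=g+\theta$. Let $h^\zeta$ be the polynomial of degree at most $\ell$ in $u$ whose coefficients are the components of $\zeta$, each in $\mathbb H$. Take $\cK=\Psi$. By the Sobolev embedding theorem, {\bf(A$_3$)} holds. The features are given by the reproducing kernels, so \eqref{eq:alg} is a kernel method.

\begin{corollary}
Let $p>1$, and let {\bf(A$_1$)} and {\bf(A$_2$)}{\rm(a)} hold. Suppose that $V\in C_b^{1,2}$, that $f$ and $q^*$ are continuous, and that $q^*$ is a polynomial of degree at most $\ell$ in $u$. Then, for all large $\beta$, every initial value and $\alpha_i=N^{-1/2}$,
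\[
\lim_{N\to\infty,\ \Delta\to0}\ \frac1N\sum_{i=1}^N\Ex[\gap(\zeta_i)]=0.
\]
\end{corollary}

The polynomial condition holds whenever $b,\lambda,f$ are polynomials of degree at most $\ell$ in $u$ and $\varphi$ is uncontrolled. No parametric form in $(t,x)$ is assumed.

\begin{proof}
Mollification and cutoff in $(t,x)$ give benchmarks $(J^j,h^j)$ with the following properties. The functions $J^j$ are bounded in $C_b^{1,2}$ and converge to $V$ locally in $C^{1,2}$. The functions $h^j$ converge to $q^*$ locally uniformly, and $|h^j|\le\sup|q^*|$. To preserve the terminal condition, we reflect $V-g$ oddly at $T$ before mollifying. By \eqref{eq:hjb}, $q^j=h^j-\Phi(h^j)$ also converges to $q^*$ locally uniformly.

Put $\Lambda=q^*-f$. By It\^o's formula, the residual $\rho_k$ of benchmark $j$ equals $(q^*-q^j)(t_k,X_k,u_k)$ plus
\[
\frac1\Delta\,\Ex\Big[\int_{t_k}^{t_{k+1}}\Big((\partial_t+L^{u_k})(J^j-V)(t,X_t)+\Lambda(t,X_t,u_k)-\Lambda(t_k,X_k,u_k)\Big)dt\,\Big|\,\F_k,u_k\Big].
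\]
The functions involving $j$ are uniformly bounded and tend to zero locally uniformly. The function $\Lambda$ is bounded and continuous. By {\bf(A$_1$)}, uniformly over all controls, $\sup_t|X_t|$ is tight and the increments of $X$ over time $\Delta$ tend to zero in probability. Hence the approximation errors can be chosen so that $\lim_j\limsup_{\Delta\to0}\varepsilon=0$.

By Theorem~\ref{thm:gap}(ii), the same $\beta_0$ and $C$ work in \eqref{eq:rate} for all $j$. Let $N\to\infty$ and $\Delta\to0$, and then let $j\to\infty$.
\end{proof}

\subsection{Two examples on sharpness}

In both examples, $p=2$ and $\gamma=1/2$, so that $\pi_h=(h+\psi)_+$.

\medskip
\noindent\textbf{Shared parameters can create false solutions when $\beta=0$.} Let $U=[0,1]$ and $f=g=0$. The state starts at $1$ and jumps to the absorbing point $0$ at rate $\lambda(u)=e^{Au}$. Take $h^\zeta=\zeta xu$, and $J^\theta=\theta x$ for $t<T$. The benchmark $(0,0)$ has $\varepsilon=0$. Lemma~\ref{lem:three} gives \eqref{eq:c1} and \eqref{eq:c2}, and \eqref{eq:c3} holds because $\sum_k|G_k|\le C(1+|\mu|)$. Thus the weighted algorithm converges.

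Now let $\beta=0$. Write $\pi$ and $B$ for the policy and its loss at $x=1$. Put $r(u)=1-e^{-\lambda(u)\Delta}$, $\bar r=\int r\pi\,du$ and $S=\Delta\sum_k(1-\bar r)^k$. By \eqref{eq:G},
\[
\Ex Y^\theta=-\theta-BS,\qquad \Ex Y^\zeta=-\theta\,\Cov_\pi(u,r)\,\frac{1-(1-\bar r)^{K-1}}{\bar r}-\zeta\Var_\pi(u)\,S.
\]
For $\zeta=2/\varrho^2$ with $0<\varrho\le1$, the policy is $\pi=\zeta(u-1+\varrho)_+$. Its mean is $1-\varrho/3$, while $\zeta\Var_\pi(u)=1/9$ and $B=2/(3\varrho)-1/2$. Set $\theta=-BS$ and $\bar\lambda=\int\lambda\pi\,du$. Then $\Ex Y^\theta=0$, and
\[
\lim_{\Delta\to0}\frac{\Ex Y^\zeta}{S}=B\,\frac{\Cov_\pi(u,\lambda)}{\bar\lambda}\,\big(1-e^{-\bar\lambda T}\big)-\frac19.
\]
At $\varrho=1/3$, the right side tends to $1/6-1/9>0$ as $A\to\infty$. Fix a large $A$. As $\varrho\to0$, the covariance is $O(\varrho^2)$, so the right side tends to $-1/9$. By the intermediate value theorem, the unweighted orthogonality equations have a solution with $\varrho<1/3$ for every small $\Delta$. Its gap $BS$ stays bounded away from zero. Hence Lemma~\ref{lem:diss} fails for $\beta=0$, even for linear action features.

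\medskip
\noindent\textbf{The rate $N^{-1/2}$ cannot be improved uniformly in the dimension.} We use Assouad's method \citep{Tsy}. Let $T=1$, $U=[-\frac12,\frac12]$ and $m=\lceil\sqrt N\rceil$. The state is $(I,Z)$, where $I$ is uniform on $\{1,\dots,m\}$ and constant during an episode. Let
\[
dZ_t=\zeta_I^\circ u_t\,dt+dW_t,\qquad Z_0=0,\qquad f=0,\qquad g=z,\qquad \zeta^\circ\in\{\pm m^{-1/2}\}^m.
\]
Take $J^\theta=z+\theta(1-t)$ and $h^\zeta=\zeta_Iu$. The benchmark with $\theta^\circ=1/(24m)$ has $\varepsilon=0$ and $|\mu^\circ|\le2$. Although $g$ is unbounded, its gradient is bounded. Hence the proof of Lemma~\ref{lem:three} applies, with $\delta=1$ and constants independent of $m$.

At $I=j$, the optimal density is $\pi_\pm=1\pm m^{-1/2}u$, according to the sign of $\zeta_j^\circ$. The loss rate of any density $\pi$ is $B_\pm=\frac12\int(\pi-\pi_\pm)^2du$. Therefore $B_++B_-\ge1/(12m)$.

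Consider any learning method. Fix an episode and a time step, and condition on $I=j$ in that episode. The laws of the available data under the two signs of $\zeta_j^\circ$ have relative entropy at most $(1+N/m)/(2m)\le1$. By Pinsker's inequality, their total variation distance is at most $2^{-1/2}$. The two expected loss rates therefore sum to at least $(1-2^{-1/2})/(12m)$. The identity \eqref{eq:perf} holds also for history-dependent policies. Averaging over the signs, we conclude that for some $\zeta^\circ$ the method has average gap at least $cN^{-1/2}$ over $N$ episodes.

\section{Conclusions}\label{sec:concl}

Compactly supported exploration can find the optimal policy, provided that the action features are identifying or the optimal q-function is concave. Without such structure, the on-policy martingale conditions can have false solutions. With it, q-learning converges globally, either with weighted test functions or with separate parameters for each time step. For polynomial action features, Tsallis entropy also removes the need to project the parameters.

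The results concern a fixed temperature, and the constants grow exponentially with the horizon. They do not cover nonlinear parameterizations, such as the closed-form ones in the experiments of \citet{BHYZ}, or the actor-critic algorithm of that paper. These cases, and temperatures that decrease during learning, are natural subjects for further study.

\begin{thebibliography}{99}
\bibitem[Baird(1995)]{Baird} Baird L (1995) Residual algorithms: Reinforcement learning with function approximation. \emph{Proc. 12th International Conference on Machine Learning}, 30--37.
\bibitem[Bo et al.(2024)]{BHYZ} Bo L, Huang Y, Yu X, Zhang T (2024) Continuous-time q-learning in jump-diffusion models under Tsallis entropy. arXiv:2407.03888.
\bibitem[Borwein and Erd\'elyi(1995)]{BE} Borwein P, Erd\'elyi T (1995) \emph{Polynomials and Polynomial Inequalities} (Springer).
\bibitem[El Karoui et al.(1997)]{EPQ} El Karoui N, Peng S, Quenez MC (1997) Backward stochastic differential equations in finance. \emph{Mathematical Finance} 7(1):1--71.
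\bibitem[Gao et al.(2024)]{GLZ} Gao X, Li L, Zhou XY (2024) Reinforcement learning for jump-diffusions, with financial applications. arXiv:2405.16449.
\bibitem[Huang et al.(2024)]{HJZ} Huang Y, Jia Y, Zhou XY (2024) Sublinear regret for a class of continuous-time linear-quadratic reinforcement learning problems. arXiv:2407.17226.
\bibitem[Jacod and Shiryaev(2003)]{JS} Jacod J, Shiryaev AN (2003) \emph{Limit Theorems for Stochastic Processes}, 2nd ed. (Springer).
\bibitem[Jia and Zhou(2022)]{JZ22} Jia Y, Zhou XY (2022) Policy evaluation and temporal-difference learning in continuous time and space: A martingale approach. \emph{Journal of Machine Learning Research} 23(154):1--55.
\bibitem[Jia and Zhou(2023)]{JZ23} Jia Y, Zhou XY (2023) q-Learning in continuous time. \emph{Journal of Machine Learning Research} 24(161):1--61.
\bibitem[Lee et al.(2018)]{LCO} Lee K, Choi S, Oh S (2018) Sparse Markov decision processes with causal sparse Tsallis entropy regularization for reinforcement learning. \emph{IEEE Robotics and Automation Letters} 3(3):1466--1473.
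\bibitem[Liu and Olshevsky(2021)]{LO} Liu R, Olshevsky A (2021) Temporal difference learning as gradient splitting. \emph{Proc. 38th International Conference on Machine Learning}.
\bibitem[Mei et al.(2020)]{Mei} Mei J, Xiao C, Szepesv\'ari C, Schuurmans D (2020) On the global convergence rates of softmax policy gradient methods. \emph{Proc. 37th International Conference on Machine Learning}.
\bibitem[Mou(2026)]{Mou} Mou W (2026) Continuous-time reinforcement learning: Ellipticity enables model-free value function approximation. arXiv:2602.06930.
\bibitem[Robbins and Siegmund(1971)]{RS} Robbins H, Siegmund D (1971) A convergence theorem for non negative almost supermartingales and some applications. \emph{Optimizing Methods in Statistics} (Academic Press), 233--257.
\bibitem[Schapire and Warmuth(1996)]{SW} Schapire RE, Warmuth MK (1996) On the worst-case analysis of temporal-difference learning algorithms. \emph{Machine Learning} 22:95--121.
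\bibitem[Tang and Zhou(2024)]{TZ} Tang W, Zhou XY (2024) Regret of exploratory policy improvement and q-learning. arXiv:2411.01302.
\bibitem[Tsitsiklis and Van Roy(1997)]{TVR} Tsitsiklis JN, Van Roy B (1997) An analysis of temporal-difference learning with function approximation. \emph{IEEE Transactions on Automatic Control} 42(5):674--690.
\bibitem[Tsybakov(2009)]{Tsy} Tsybakov AB (2009) \emph{Introduction to Nonparametric Estimation} (Springer).
\bibitem[Wang et al.(2020)]{WZZ} Wang H, Zariphopoulou T, Zhou XY (2020) Reinforcement learning in continuous time and space: A stochastic control approach. \emph{Journal of Machine Learning Research} 21(198):1--34.
\bibitem[Yao et al.(2026)]{YZYZ} Yao C, Zhang YP, Yang L, Zhu Y (2026) A model-free continuous-time RL algorithm from discrete-time off-policy data with end-to-end guarantees. arXiv:2610.28915.
\bibitem[Zhang et al.(2026)]{ZLXZ} Zhang M, Li X, Xiong J, Zhang X (2026) Continuous-time q-learning for Markov regime switching system under Tsallis entropy. arXiv:2601.19299.
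\end{thebibliography}

\end{document}
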